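\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\La}{\mathcal{L}_{\ba}}
\newcommand{\sm}{\preceq_{\textup{SM}}}

\title{A Shortcut to Variational Tightness:\\ Negative Dependence and Exponential Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{mattei2022} proved that an importance weighted variational bound improves when its weights become more negatively dependent in the supermodular order. Their argument goes through the convex order. We give a self-contained proof that consists of one chain of probabilities followed by one expectation. It uses no convexity and no approximation of the logarithm, and it applies the hypothesis only to indicators of orthants. The idea is to divide both estimates by an independent exponential variable. This makes one of them stochastically larger than the other, and shifts both bounds by the same constant. The same lines show that it is enough for the distribution functions of the weights to be ordered, a situation in which the convex order may fail.
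\end{abstract}

\section{Introduction}

The likelihood of a latent variable model is an integral that can rarely be computed, but that is easy to estimate without bias by averaging importance weights. The expected logarithm of this average bounds the log-likelihood from below. It was proposed as a training criterion by \citet{burda2016}, and is known as a \emph{Monte Carlo objective} (MCO, \citealp{mnih2016}).

The weights do not have to be independent, and several methods couple them on purpose (see e.g.\ \citealp{domke2019,huang2019,wu2019}). \citet{mattei2020,mattei2022} gave a non-asymptotic justification of this practice: \emph{if the law of the weights decreases in the supermodular order, the bound can only go up}. This is Theorem 2 of their 2022 paper, and we regard it as the main one, since the other two theorems there are credited to \citet{burda2016} and to \citet{marshall1965}.

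Their proof compares the two estimates through all convex functions, and then specialises to $-\log$. In this note, we ask: \emph{does the proof get simpler if we use what is special about the logarithm?} It does. The only properties of the logarithm that we need, apart from one integrability check, are that it increases and that it turns ratios into differences.

\subsection{Contributions and organisation of the note}

Section 2 fixes the notation and goes over the existing arguments. We then proceed as follows.
\begin{itemize}
\item In Section 3, we prove the theorem in full, directly from the definition of the supermodular order, and we list the steps of the earlier proofs that are no longer needed.
\item In Section 4, we look at how little of the hypothesis was used. This leads to a weaker sufficient condition, which is in a sense also necessary, and to a formula for the improvement of the bound.
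\end{itemize}
Our contribution is the proof. Its ingredients are classical, and are credited in Sections \ref{sec:history} and \ref{sec:warmup}.

\section{Monte Carlo objectives with dependent weights}

\subsection{Setting and notations}

Let $\bw=(w_1,\ldots,w_K)\sim Q$ be a vector of positive random variables with finite means, called the weights. Given coefficients $\ba$ in the simplex $\Delta_K$, the MCO is
\begin{equation}
\La(Q)=\E\left[\log(\ba^T\bw)\right]\in[-\infty,\infty).
\end{equation}
In variational inference, every weight has the likelihood as its mean, but we will not need the means to be equal. Dependence is compared as follows, with minima and maxima of vectors taken coordinate by coordinate.

\begin{definition}[\textbf{supermodular order}]
\label{def:sm}
Call $f:\R^K\to\R$ supermodular when
\begin{equation}
\label{eq:sm}
f(\bx)+f(\by)\leq f(\min(\bx,\by))+f(\max(\bx,\by))\qquad\text{for all }\bx,\by\in\R^K.
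\end{equation}
Given $\bw\sim Q_1$ and $\bv\sim Q_2$, write $Q_1\sm Q_2$ if $\E[f(\bw)]\leq\E[f(\bv)]$ whenever $f$ is supermodular and both sides exist.
\end{definition}

\subsection{A brief history of the inequality}
\label{sec:history}

We know of two ways of getting from $Q_1\sm Q_2$ to $\La(Q_1)\geq\La(Q_2)$.

\paragraph{The convex route.} If $\phi:\R\to\R$ is convex, then $\bx\mapsto\phi(\ba^T\bx)$ is supermodular (see e.g.\ \citealp{muller1997}, Theorem 3.1). Hence $\E[\phi(\ba^T\bw)]\leq\E[\phi(\ba^T\bv)]$ for all such $\phi$, that is, $\ba^T\bw$ is below $\ba^T\bv$ in the \emph{convex order}. \citet{mattei2022} quote this fact and apply it to $-\log$.

\paragraph{The Laplace route.} Another proof can be assembled from three textbook implications. The supermodular order implies an ordering of distribution functions. For nonnegative vectors, this implies an ordering of the Laplace transforms of weighted sums. Finally, Laplace transforms control the expectations of functions with a completely monotone derivative, by means of an integral representation, which is Frullani's integral in the case of the logarithm. These steps can be found in \citet[Sections 9.A, 6.G and 5.A]{shaked2007}. See also \citet{alzaid1991} for the Laplace transform order and its probabilistic interpretations, and \citet{tepedelenlioglu2021} for its use with logarithmic criteria.

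\medskip

The second route is the closest relative of our proof, which can be viewed as a probabilistic shortcut through it. We have not seen either of them used for MCOs.

\subsection{Warm-up: one clock or many}
\label{sec:warmup}

Let $\xi_1,\ldots,\xi_K$ be independent exponential variables with mean one, which we call \emph{clocks}. For all $a_1,\ldots,a_K\geq0$,
\begin{equation}
\label{eq:clocks}
\Prob(a_1+\cdots+a_K\leq\xi_1)=e^{-a_1}\cdots e^{-a_K}=\Prob(a_k\leq\xi_k\text{ for all }k).
\end{equation}
So \emph{a constraint on a sum can be traded for separate constraints on its terms}. This familiar identity underlies exponential races and the Gumbel trick, which machine learning uses to express a log-partition function as an expected maximum \citep{hazan2012,maddison2016,balog2017}. We borrow the idea from that literature.

\section{Tighter bounds without convexity}

\subsection{The theorem and its proof}

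\begin{theorem}[\textbf{negative dependence tightens the bound}, \citealp{mattei2022}]
\label{th:main}
For every $\ba\in\Delta_K$, if $Q_1\sm Q_2$, then $\La(Q_1)\geq\La(Q_2)$.
\end{theorem}

\begin{proof}
Take $\bw\sim Q_1$ and $\bv\sim Q_2$ independent of the clocks. For all $t>0$,
\begin{equation}
\label{eq:chain}
\begin{aligned}
\Prob(\ba^T\bw\leq t\xi_1)&=\Prob(\alpha_kw_k\leq t\xi_k\text{ for all }k)\\
&\leq\Prob(\alpha_kv_k\leq t\xi_k\text{ for all }k)=\Prob(\ba^T\bv\leq t\xi_1).
\end{aligned}
\end{equation}
For the equalities, condition on the weights and use \eqref{eq:clocks}. For the inequality, condition on the clocks. The set $\{\bx\in\R^K:\alpha_kx_k\leq t\xi_k\text{ for all }k\}$ contains $\min(\bx,\by)$ if it contains $\bx$ or $\by$, and contains $\max(\bx,\by)$ if it contains both, so its indicator is supermodular.

By \eqref{eq:chain}, $\log(\ba^T\bw/\xi_1)$ is stochastically larger than $\log(\ba^T\bv/\xi_1)$. Taking expectations gives
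\[
\La(Q_1)-\E[\log\xi_1]\geq\La(Q_2)-\E[\log\xi_1],
\]
and $\E[\log\xi_1]=\int_0^\infty e^{-u}\log u\,du$ is finite.
\end{proof}

Zero coefficients, atoms, and bounds equal to $-\infty$ need no separate treatment. Finite means only served to guarantee that the two bounds exist, and the proof is unchanged whenever they exist in $[-\infty,\infty]$.

\paragraph{What if the weights are not positive?} Positivity is a standing assumption of \citet{mattei2022}, but their theorem is worded for laws on $\R^K$. That reading is covered too. Assume only that $\ba^T\bw$ and $\ba^T\bv$ are almost surely nonnegative and that their expected logarithms exist. Since $e^{-a}=\int_a^\infty e^{-u}du$ for every real $a$, Tonelli's theorem gives
\[
\Prob(\ba^T\bw\leq t\xi_1)=\E\big[e^{-\ba^T\bw/t}\big]=\int_{\R^K}\Prob(\alpha_kw_k\leq tu_k\text{ for all }k)\,e^{-u_1-\cdots-u_K}\,d\bu,
\]
and likewise for $\bv$. These identities replace the two equalities in \eqref{eq:chain}, and the rest of the proof is the same.

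\subsection{In what sense is this simpler?}

The printed argument of \citet{mattei2022} is very brief, because it quotes its key fact and leaves the singularity of the logarithm implicit. To compare complete proofs, let us write out the convex route from Definition \ref{def:sm}.
\begin{enumerate}
\item Prove the key fact. With $a=\ba^T\min(\bx,\by)$ and $b=\ba^T\max(\bx,\by)$, the numbers $\ba^T\bx$ and $\ba^T\by$ lie in $[a,b]$ and add up to $a+b$. They are therefore $\lambda a+(1-\lambda)b$ and $(1-\lambda)a+\lambda b$ for some $\lambda\in[0,1]$. Adding two convexity inequalities gives \eqref{eq:sm}.
\item Replace $-\log$, which is not a function on $\R$, by the function $\phi_\varepsilon$ that equals $-\log$ on $[\varepsilon,\infty)$ and follows its tangent to the left of $\varepsilon$. Check that $\phi_\varepsilon$ is convex and that both expectations exist.
\item Let $\varepsilon\downarrow0$, and apply monotone convergence to $\phi_\varepsilon-\phi_1$.
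\end{enumerate}
Steps 2 and 3 are routine. They disappear if the order is redefined with test functions on $(0,\infty)^K$ and possibly infinite expectations, but this moves them into the hypothesis. With Definition \ref{def:sm}, which is the one of \citet{mattei2022}, no choice of values outside $(0,\infty)^K$ makes the logarithm an admissible test function.

\begin{example}[\textbf{the logarithm is not a test function}]
\label{ex:extension}
No supermodular function $f:\R^2\to\R$ coincides with $-\log((x_1+x_2)/2)$ on $(0,\infty)^2$.
\end{example}

We check this in Appendix A. In our proof, Step 1 is replaced by the identity \eqref{eq:clocks} and a membership check, while Steps 2 and 3 have no counterpart. Because the test functions only take the values $0$ and $1$, it also does not matter whether an expectation that ``exists'' may be infinite. Such conventions about unbounded test functions are a real source of errors, as shown by \citet{cote2026}.

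The Laplace route shares our first step, since the two ends of \eqref{eq:chain} are Laplace transforms evaluated at $1/t$. The saving comes from \emph{reading them as distribution functions in $t$}. One then needs no complete monotonicity, no integral representation of the logarithm, and no exchange of a signed integral with an expectation. The logarithm is simply applied to a ratio.

\section{How much negative dependence is needed?}

\subsection{Distribution functions are enough}

Let $F_1$ and $F_2$ be the joint distribution functions of $Q_1$ and $Q_2$. The sets used in \eqref{eq:chain} are lower orthants or, when some coefficients vanish, increasing unions of lower orthants. The inequality in \eqref{eq:chain} therefore holds as soon as $F_1\leq F_2$, and we have proved the following statement, which the Laplace route also yields.

\begin{cor}[\textbf{orthant monotonicity}]
\label{cor:orthant}
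If $F_1\leq F_2$ pointwise, then $\La(Q_1)\geq\La(Q_2)$ for every $\ba\in\Delta_K$.
\end{cor}

The convex route cannot reach this corollary, even when the marginals agree. This can be seen using Bernstein's classical construction of pairwise independent variables.

\begin{example}[\textbf{a tighter bound without convex domination}]
\label{ex:parity}
Let $\ba=(1/3,1/3,1/3)$. Let $Q_1$ be uniform on the four points of $\{1,2\}^3$ with an even sum, and $Q_2$ be uniform on the other four. These laws have the same marginals, $F_1\leq F_2$, and
\[
\La(Q_1)-\La(Q_2)=\frac14\log\frac{128}{125}>0.
\]
However, the two estimates are not comparable in the convex order.
\end{example}

The details are in Appendix A. The example also shows the price of the shortcut. An argument that only tests lower orthants cannot compare $\E[\phi(\ba^T\bw)]$ and $\E[\phi(\ba^T\bv)]$ for every convex $\phi$. That comparison is not part of Theorem \ref{th:main}, but \citet{mattei2022} use it separately to control $f$-divergences.

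\paragraph{Could we assume even less?} Not if we want a condition on the dependence structure alone. Recall that a copula $C$ is a distribution function with uniform marginals on $[0,1]$. Combined with univariate distribution functions $G_1,\ldots,G_K$, it gives the joint distribution function $C(G_1,\ldots,G_K)$.

\begin{prop}[\textbf{a converse}]
Let $C_1,C_2$ be copulas, and let $\ba\in\Delta_K$ have positive coordinates. Let $Q_i$ have distribution function $C_i(G_1,\ldots,G_K)$. Then $C_1\leq C_2$ if and only if $\La(Q_1)\geq\La(Q_2)$ for all marginals $G_1,\ldots,G_K$ on $(0,\infty)$ with mean one.
\end{prop}

\begin{proof}
The direct implication is Corollary \ref{cor:orthant}. Conversely, fix $\bu\in(0,1)^K$ and $\varepsilon\in(0,1/2)$. Draw $\mathbf{U}\sim C_i$ and set
\[
w_k=\varepsilon+(1-\varepsilon)\frac{\mathbf{1}\{U_k>u_k\}}{1-u_k}.
\]
These weights have copula $C_i$, and their marginals have mean one and do not depend on $i$. On the event $\{\mathbf{U}\leq\bu\}$, we have $\ba^T\bw=\varepsilon$. Outside it, $\ba^T\bw$ lies between $\min_k\alpha_k/2$ and $\max_k(1-u_k)^{-1}$. Hence $\La(Q_i)=C_i(\bu)\log\varepsilon+O(1)$ as $\varepsilon\to0$. Dividing the assumed inequality by $\log\varepsilon<0$ and letting $\varepsilon\to0$ gives $C_1(\bu)\leq C_2(\bu)$. This extends to $[0,1]^K$ because copulas are continuous.
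\end{proof}

\subsection{By how much does the bound improve?}

The chain \eqref{eq:chain} contains a single inequality, so we can keep track of what it loses. The outcome is an instance of the multivariate integration by parts formulas that go back to \citet{ruschendorf1980} (see also \citealp{lux2017}).

\begin{prop}[\textbf{the exact gain}]
Assume that $F_1\leq F_2$, that $\ba\in\Delta_K$ has positive coordinates, and that $\La(Q_1)>-\infty$. Then, in $[0,\infty]$,
\begin{equation}
\label{eq:gain}
\La(Q_1)-\La(Q_2)=(K-1)!\,\alpha_1\cdots\alpha_K\int_{(0,\infty)^K}\frac{F_2(\bu)-F_1(\bu)}{(\ba^T\bu)^K}\,d\bu.
\end{equation}
In particular, $\La(Q_1)>\La(Q_2)$ unless $Q_1=Q_2$.
\end{prop}

\begin{proof}
Let $X=\log(\ba^T\bw/\xi_1)$ and $Y=\log(\ba^T\bv/\xi_1)$. As $X$ is integrable, the left side of \eqref{eq:gain} equals
\[
\E[X]-\E[Y]=\int_\R\big(\Prob(Y\leq s)-\Prob(X\leq s)\big)\,ds.
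\]
Put $\lambda=e^{-s}$. The variables $\xi_k/(\lambda\alpha_k)$ are independent exponentials with rates $\lambda\alpha_k$. By the equalities in \eqref{eq:chain}, the integrand is therefore
\[
\alpha_1\cdots\alpha_K\int_{(0,\infty)^K}\big(F_2(\bu)-F_1(\bu)\big)\,\lambda^Ke^{-\lambda\ba^T\bu}\,d\bu.
\]
We integrate this against $d\lambda/\lambda$. Tonelli's theorem and $\int_0^\infty\lambda^{K-1}e^{-\lambda a}d\lambda=(K-1)!/a^K$ give \eqref{eq:gain}. If $Q_1\neq Q_2$, then $F_2-F_1$ is positive at some point of $(0,\infty)^K$. By right-continuity, it is positive on a box of positive volume.
\end{proof}

The kernel in \eqref{eq:gain} is largest near the origin. In words, \emph{a coupling gains most by making it unlikely that all the weights are small at once}.

\section{Conclusion}

Two unbiased estimates of the same likelihood can be stochastically ordered only if they have the same law, which makes it natural to compare them in the convex order. Dividing them by an exponential variable removes this obstacle, at the cost of an additive constant in the objective. The theorem of \citet{mattei2022} then reduces to comparing probabilities of orthants.

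We have not addressed the design of proposals. Our conditions bear on the weights, and negative dependence between latent samples need not carry over to them. Equation \eqref{eq:gain} at least identifies the probabilities that a good coupling should reduce.

\appendix
\section*{Appendix A. Proofs of the two examples}

\begin{proof}[Proof of Example \ref{ex:extension}]
Suppose that such an $f$ exists. To a rectangle $[a,b]\times[c,d]$, associate the increment $f(a,c)+f(b,d)-f(a,d)-f(b,c)$. Increments are nonnegative by \eqref{eq:sm}, and they add up when a rectangle is cut along a grid. For $\varepsilon\in(0,1)$, the increment of $[\varepsilon,1]^2$ is thus at most that of $[0,1]^2$, which is a fixed real number. But the former equals $\log\big((1+\varepsilon)^2/(4\varepsilon)\big)$, which tends to infinity as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:parity}]
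Under both laws, every pair of coordinates is uniform on $\{1,2\}^2$. So $F_1(\bu)=F_2(\bu)$ if some $u_k\geq2$, and both vanish if some $u_k<1$. On the remaining set $[1,2)^3$, we have $F_1=0$ and $F_2=1/4$.

The sum $S$ of the weights takes the values $4,4,4,6$ on the support of $Q_1$, and $3,5,5,5$ on that of $Q_2$. The difference between the bounds is therefore $\frac14\log(384/375)=\frac14\log(128/125)$. Finally, $\max(S-5,0)$ has mean $1/4$ under $Q_1$ and $0$ under $Q_2$, whereas $\max(4-S,0)$ has mean $0$ under $Q_1$ and $1/4$ under $Q_2$. Both are convex functions of the estimate $S/3$, so neither convex ordering holds.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alzaid et~al.(1991)]{alzaid1991}
Alzaid, A., Kim, J.~S. and Proschan, F. (1991). Laplace ordering and its applications. \emph{Journal of Applied Probability} \textbf{28} 116--130.

\bibitem[Balog et~al.(2017)]{balog2017}
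Balog, M., Tripuraneni, N., Ghahramani, Z. and Weller, A. (2017). Lost relatives of the Gumbel trick. In \emph{International Conference on Machine Learning}.

\bibitem[Burda et~al.(2016)]{burda2016}
Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. In \emph{International Conference on Learning Representations}.

\bibitem[C\^ot\'e and Wang(2026)]{cote2026}
C\^ot\'e, B. and Wang, R. (2026). On convex order and supermodular order without finite mean. arXiv:2502.17803, version of February 2026.

\bibitem[Domke and Sheldon(2019)]{domke2019}
Domke, J. and Sheldon, D.~R. (2019). Divide and couple: Using Monte Carlo variational objectives for posterior approximation. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Hazan and Jaakkola(2012)]{hazan2012}
Hazan, T. and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. In \emph{International Conference on Machine Learning}.

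\bibitem[Huang et~al.(2019)]{huang2019}
Huang, C.~W., Sankaran, K., Dhekane, E., Lacoste, A. and Courville, A. (2019). Hierarchical importance weighted autoencoders. In \emph{International Conference on Machine Learning}.

\bibitem[Lux and Papapantoleon(2017)]{lux2017}
Lux, T. and Papapantoleon, A. (2017). Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance. \emph{The Annals of Applied Probability} \textbf{27} 3633--3671.

\bibitem[Maddison(2016)]{maddison2016}
Maddison, C.~J. (2016). A Poisson process model for Monte Carlo. arXiv:1602.05986.

\bibitem[Marshall and Proschan(1965)]{marshall1965}
Marshall, A.~W. and Proschan, F. (1965). An inequality for convex functions involving majorization. \emph{Journal of Mathematical Analysis and Applications} \textbf{12} 87--90.

\bibitem[Mattei and Frellsen(2020)]{mattei2020}
Mattei, P.-A. and Frellsen, J. (2020). Negative dependence tightens variational bounds. In \emph{ICML Workshop on Negative Dependence and Submodularity}.

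\bibitem[Mattei and Frellsen(2022)]{mattei2022}
Mattei, P.-A. and Frellsen, J. (2022). Uphill roads to variational tightness: Monotonicity and Monte Carlo objectives. arXiv:2201.10989.

\bibitem[Mnih and Rezende(2016)]{mnih2016}
Mnih, A. and Rezende, D. (2016). Variational inference for Monte Carlo objectives. In \emph{International Conference on Machine Learning}.

\bibitem[M\"uller(1997)]{muller1997}
M\"uller, A. (1997). Stop-loss order for portfolios of dependent risks. \emph{Insurance: Mathematics and Economics} \textbf{21} 219--223.

\bibitem[R\"uschendorf(1980)]{ruschendorf1980}
R\"uschendorf, L. (1980). Inequalities for the expectation of $\Delta$-monotone functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{54} 341--349.

\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.

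\bibitem[Tepedelenlioglu(2021)]{tepedelenlioglu2021}
Tepedelenlioglu, C. (2021). Portfolio growth rate and ergodic capacity of fading channels. arXiv:2105.02268.

\bibitem[Wu et~al.(2019)]{wu2019}
Wu, M., Goodman, N. and Ermon, S. (2019). Differentiable antithetic sampling for variance reduction in stochastic variational inference. In \emph{International Conference on Artificial Intelligence and Statistics}.

\end{thebibliography}

\end{document}
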